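# Orbital Stabilization of (Underactuated) Mechanical Systems by a Projected Riccati Equation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Sætre, Shiriaev, Pchelkin and Chemori, a positive semi-definite periodic solution of a projected Riccati equation with positive definite weights yields a feedback that locally stabilizes a periodic orbit of a mechanical system. We give a short, self-contained proof, based on first-order Taylor expansions and one Lyapunov function for the nonlinear closed loop. The idea is to multiply the excessive transverse coordinates by the projection matrix in the Riccati equation before differentiating them. For a $\mathcal C^1$ model and a $\mathcal C^1$ Riccati solution, the proof gives local exponential stability. The projection operator need not be $\mathcal C^2$: it suffices that it be $\mathcal C^1$, with a gradient that is $\mathcal C^1$ along the orbit.

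**Keywords:** Underactuated mechanical systems, orbital stabilization, transverse coordinates, periodic Riccati equation.

## I. Introduction

Our subject is the orbital stabilization of a given periodic motion of the Euler–Lagrange system

$$
M(q)\ddot q+C(q,\dot q)\dot q+F(q)\dot q+G(q)=Bu. \tag{1}
$$

Here $q\in\mathbb R^{n_q}$ and $u\in\mathbb R^{n_u}$. The functions $M,C,F,G$ are $\mathcal C^1$, the inertia matrix $M$ is positive definite, and the constant matrix $B$ has a left inverse $B^\dagger$. Any degree of underactuation is allowed.

The classical approach describes deviations from the orbit by $2n_q-1$ coordinates on a moving transverse section [4]–[7]. Sætre, Shiriaev, Pchelkin and Chemori [1] use instead the difference between the state and its projection onto the orbit, which has $2n_q$ components. Their main result [1, Theorem 1] obtains a stabilizing feedback from a positive semi-definite solution of a projected Riccati equation.

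The proof in [1] has three stages. A constrained linear system is derived by solving a matrix equation. A quadratic form is shown to decrease along its solutions. The conclusion is then transferred to (1) by a lemma that rests on the theory of stability by the first approximation. The definiteness of the quadratic form is not discussed there, and singular Riccati solutions do occur [2, Sec. 5].

Quadratic Lyapunov functions can also be applied directly to the nonlinear system. This is done in minimal coordinates in [5] and [7, Theorem 3]. The closest such work is that of Sætre and Shiriaev [3, Theorem 10], who treat point-to-point maneuvers in excessive coordinates. They assume a positive definite matrix and expand the transverse dynamics using the Hessian of the projection operator (Proposition 7 there). They also pass between two projected Lyapunov equations (Lemma 8 and Proposition 9). Applying either of these routes to the theorem of [1] requires a preliminary conversion of the given Riccati solution.

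The argument below uses that solution as it stands. Its contributions are:

- A complete proof of [1, Theorem 1] with no moving frame, auxiliary linear system, conversion of the Riccati equation, or theorem on stability by the first approximation;
- A choice of error variable for which the phase velocity is needed only to zeroth order, so that the gradient of the projection operator is never expanded;
- As by-products, a local exponential estimate under the hypotheses of [1], and a weaker smoothness requirement on the projection operator.

The individual devices have precedents. The cancellation of the phase velocity is familiar for orthogonal moving frames [7, Remark 1]. Projected vectors are differentiated along the flow in [8]. The matrix $\Omega^{\mathsf T}R\,\Omega$, which is implicit in our Lyapunov function, appears in [3, Proposition 9]. Adding a small multiple of a squared norm to a Lyapunov function is routine. What we offer is their combination into a short proof.

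Sec. II introduces the coordinates and Sec. III gives their dynamics. The theorem is stated in Sec. IV, and Sec. V applies it to the nearest-point projection. The two proofs are in the Appendix.

## II. Excessive Transverse Coordinates and Their Projection

Write $x=[q^{\mathsf T},\dot q^{\mathsf T}]^{\mathsf T}$. As in [1], the orbit $\eta_*$ is the image of a closed curve

$$
x_s(s)=\begin{bmatrix}\Phi(s)\\ \Phi'(s)\rho(s)\end{bmatrix},\qquad s\in\mathcal S:=\mathbb R/\ell\mathbb Z,
$$

with $\Phi\in\mathcal C^3$, $\rho\in\mathcal C^2$ and $\rho>0$. When $\dot s=\rho(s)$, this curve solves (1) for some nominal input $u_*(s)$. Primes denote $d/ds$, and all functions of $s$ are periodic. We set

$$
\tau:=x_s',\qquad \Lambda:=(\Phi'\rho)',\qquad d(x):=\operatorname{dist}(x,\eta_*).
$$

A *projection operator* is a map $P:\mathcal X\to\mathcal S$, defined on an open neighbourhood $\mathcal X$ of $\eta_*$, with $P(x_s(s))=s$. We assume that

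$$
P\in\mathcal C^1\qquad\text{and}\qquad p(s):=DP(x_s(s))\ \text{ is } \mathcal C^1 \text{ in } s. \tag{2}
$$

In [1], $P$ is $\mathcal C^2$. Then (2) holds, and the chain rule gives $p'=\tau^{\mathsf T}D^2P(x_s)$.

Differentiating $P(x_s(s))=s$ gives $p\tau=1$. Therefore

$$
\Omega:=I-\tau p\qquad\text{satisfies}\qquad \Omega\tau=0,\qquad \Omega'=-\tau'p-\tau p'. \tag{3}
$$

With $s=P(x)$, define

$$
x_\perp:=x-x_s(s),\qquad y:=\Omega(s)\,x_\perp . \tag{4}
$$

The vector $x_\perp$ consists of the excessive transverse coordinates of [1] and is used in the feedback. The vector $y$ is used only in the analysis.

## III. Deriving the Dynamics of the Projected Coordinates

Let

$$
U(x,s):=M(q)\Lambda(s)\rho(s)+C(q,\dot q)\dot q+F(q)\dot q+G(q),
$$

and let $\hat U(x,s)$ be any $\mathcal C^1$ function that agrees with $U$ whenever $x=x_s(s)$. The control law is

$$
u=B^\dagger\hat U(x,s)+K(s)x_\perp,\qquad s=P(x). \tag{5}
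$$

Put $\tilde U:=BB^\dagger\hat U-U$, and define

$$
A:=\begin{bmatrix}0&I\\ M^{-1}\frac{\partial\tilde U}{\partial q}&M^{-1}\frac{\partial\tilde U}{\partial\dot q}\end{bmatrix},\qquad
B_0:=\begin{bmatrix}0\\ M^{-1}B\end{bmatrix}.
$$

Both are evaluated at $x=x_s(s)$, and the partial derivatives are taken at fixed $s$. Finally, let

$$
A_\perp:=\Omega A-\rho\,\tau p',\qquad B_\perp:=\Omega B_0 . \tag{6}
$$

For $P\in\mathcal C^2$, these are exactly the matrices of [1].

From now on, a dot denotes the derivative along the closed-loop vector field. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the limit $d=d(x)\to0$, uniformly around the orbit.

**Proposition 1.** *Let $P$ satisfy (2), and let $K:\mathcal S\to\mathbb R^{n_u\times 2n_q}$ be $\mathcal C^1$. There is an $L\ge1$ such that $d\le\|x_\perp\|\le Ld$ near $\eta_*$. Moreover, the closed loop (1), (5) satisfies*

$$
y=x_\perp+o(d),\qquad \dot s=\rho+o(1),\qquad \dot y=(A_\perp+B_\perp K)\,y+o(d). \tag{7}
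$$

□

The proof is in Appendix A.

**Remark 1.** The derivative $\dot x_\perp=\dot x-\tau\dot s$ contains $\dot s$ with a coefficient of order one. To linearize it, one must expand $\dot s=DP(x)\dot x$ to first order, as in [1]–[3]. In $\dot y$ this term is annihilated by $\Omega$. The term $-\rho\tau p'$ in (6) then comes simply from $\Omega'$. □

## IV. Stabilization of the Orbit

For $P\in\mathcal C^2$, the last sentence of the following statement is [1, Theorem 1].

**Theorem 1.** *In the setting of Secs. I–III, let $P$ satisfy (2). Let $Q=Q^{\mathsf T}\succ0$, $\Gamma=\Gamma^{\mathsf T}\succ0$ and $\kappa\ge0$. Suppose that $R(s)$, $s\in\mathcal S$, is a symmetric, positive semi-definite, $\mathcal C^1$ solution of*

$$
\Omega^{\mathsf T}\Big[\rho R'+A_\perp^{\mathsf T}R+RA_\perp+Q+\kappa R-RB_\perp\Gamma^{-1}B_\perp^{\mathsf T}R\Big]\Omega=0, \tag{8}
$$

*and take $K=-\Gamma^{-1}B_\perp^{\mathsf T}R$ in (5). Then there are $\delta,c,\mu>0$ such that every closed-loop solution with $d(x(0))<\delta$ exists for all $t\ge0$ and satisfies*

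$$
d(x(t))\le c\,e^{-(\kappa+\mu)t/2}\,d(x(0)). \tag{9}
$$

*In particular, the orbit $\eta_*$ is locally asymptotically stable.* □

The proof is in Appendix B. It rests on two observations. First, the outer factors $\Omega$ make (8) an exact identity for the vector $y$. Second, since $Q\succ0$, the resulting decay survives the replacement of $R$ by $R+\varepsilon I$ in the Lyapunov function. Thus we never need to know whether $R$ is definite in the transverse directions.

**Remark 2.** The proof is unchanged if "$=0$" in (8) is relaxed to "$\preceq0$". □

## V. On the Smoothness of the Projection Operator

A natural choice of $P$, also suggested in [1], returns the parameter of the nearest point of the orbit. Suppose that $x_s$ is injective and that $\tau$ never vanishes, so that $\eta_*$ is a compact $\mathcal C^2$ submanifold. The nearest-point map of a compact $\mathcal C^k$ submanifold, $k\ge2$, is well defined and $\mathcal C^{k-1}$ in a neighbourhood of it [9]. The assumptions on $\Phi$ and $\rho$ therefore give $P\in\mathcal C^1$, one derivative short of what [1] requires.

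Condition (2) nevertheless holds. Differentiating the orthogonality relation $\tau(P(x))^{\mathsf T}x_\perp=0$ at a point of the orbit gives $p=\tau^{\mathsf T}/\|\tau\|^2$, which is $\mathcal C^1$. Hence Theorem 1 covers this operator with no additional smoothness of the motion.

## VI. Concluding Remarks

Working with $y=\Omega x_\perp$ reduces the theorem of [1] to one application of the product rule and one Lyapunov estimate. The feedback is the same as in [1], so the cart-pendulum design reported there needs no modification. As in [1], the result is local and takes a solution of (8) as given. We have not addressed the existence of such a solution.

## Appendix A. Proof of Proposition 1

Fix $r>0$ such that the compact tube $\{d\le r\}$ lies in $\mathcal X$. The map $x\mapsto x_\perp$ is $\mathcal C^1$ and vanishes on $\eta_*$. The mean value inequality, applied between $x$ and a nearest point of $\eta_*$, gives $\|x_\perp\|\le Ld$ on the tube. Also $\|x_\perp\|\ge d$, because $x_s(s)\in\eta_*$.

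For $d\le r/L$, the segment from $x_s(s)$ to $x$ stays in the tube. By compactness, the first-order Taylor remainders along this segment that occur below are $o(d)$, uniformly in $s$.

The operator $P$ takes the value $s$ at both ends of the segment. Its increment along the segment is thus a multiple of $\ell$ of size $O(d)$, hence zero for small $d$. Taylor's formula gives

$$
p\,x_\perp=o(d), \tag{10}
$$

and so $y=x_\perp-\tau p\,x_\perp=x_\perp+o(d)$.

By the definitions of $U$ and $\tilde U$, the closed loop is $\dot x=f(x,P(x))$, where

$$
f(x,s):=\begin{bmatrix}\dot q\\ \Lambda\rho+M(q)^{-1}\big[\tilde U(x,s)+BK(s)(x-x_s(s))\big]\end{bmatrix}
$$

is $\mathcal C^1$. The nominal motion has $\ddot q=\Lambda\rho$, so $U(x_s(s),s)=Bu_*(s)$. Since $BB^\dagger B=B$, it follows that $\tilde U(x_s(s),s)=0$. Consequently, at $x=x_s(s)$ we have $f=\rho\tau$ and $\partial f/\partial x=A+B_0K$. Taylor's formula in $x$, with $s$ held fixed, gives

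$$
\dot x=\rho\tau+(A+B_0K)x_\perp+o(d). \tag{11}
$$

By the continuity of $DP$, we obtain $\dot s=DP(x)\dot x=\rho\,p\tau+o(1)=\rho+o(1)$.

Now differentiate $y=\Omega x_\perp$ and use (3), (10) and (11):

$$
\begin{aligned}
\dot y&=\Omega(\dot x-\tau\dot s)-\dot s\,(\tau'p+\tau p')\,x_\perp\\
&=\Omega(A+B_0K)x_\perp-\rho\,\tau p'x_\perp+o(d)\\
&=(A_\perp+B_\perp K)\,y+o(d).
\end{aligned}
$$

This proves (7). ∎

## Appendix B. Proof of Theorem 1

The gain $K$ is $\mathcal C^1$, so Proposition 1 applies. Put $A_c:=A_\perp+B_\perp K$, and let $\lambda>0$ be the least eigenvalue of $Q$. Note that

$$
RB_\perp K=-RB_\perp\Gamma^{-1}B_\perp^{\mathsf T}R=-K^{\mathsf T}\Gamma K.
$$

Multiplying (8) by $x_\perp^{\mathsf T}$ on the left and by $x_\perp$ on the right therefore gives

$$
y^{\mathsf T}\big[\rho R'+2RA_c+\kappa R\big]y=-y^{\mathsf T}\big[Q+K^{\mathsf T}\Gamma K\big]y\le-\lambda\|y\|^2. \tag{12}
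$$

Choose $\varepsilon>0$ with $\varepsilon\,(2\max_s\|A_c\|+\kappa)\le\lambda/2$, and define

$$
V(x):=y^{\mathsf T}\big(R(s)+\varepsilon I\big)y,\qquad m:=\max_s\|R+\varepsilon I\|.
$$

By (7) and (12),

$$
\begin{aligned}
\dot V+\kappa V&=y^{\mathsf T}\big[\rho R'+2RA_c+\kappa R\big]y+\varepsilon\,y^{\mathsf T}\big[2A_c+\kappa I\big]y+o(d^2)\\
&\le-\tfrac{\lambda}{2}\|y\|^2+o(d^2).
\end{aligned}
$$

Proposition 1 also gives $d/2\le\|y\|\le2Ld$ for small $d$, and $R\succeq0$ gives $\varepsilon\|y\|^2\le V\le m\|y\|^2$. Hence, on some compact tube $\{d\le r_0\}\subset\mathcal X$,

$$
\tfrac{\varepsilon}{4}\,d^2\le V\le4mL^2d^2,\qquad \dot V\le-(\kappa+\mu)V,\qquad \mu:=\frac{\lambda}{4m}.
$$

As long as a solution remains in this tube, (9) follows with $c=4L\sqrt{m/\varepsilon}\ge1$. If $d(x(0))<\delta:=r_0/c$, then (9) prevents the solution from reaching $d=r_0$. It therefore stays in a compact subset of $\mathcal X$, exists for all $t\ge0$, and satisfies (9) throughout. ∎
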